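\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{S^{n-1}}
\newcommand{\Sc}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Smoothing of moment matrix relaxations]{Nearly optimal smoothing of
moment matrix relaxations on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The real de Finetti theorem of Doherty and Wehner turns a maximally symmetric
state on $\ell$ systems into a true moment matrix by smoothing its
$P$-representation with the kernel $(x\cdot y)^{2L}$, where $L=\ell$. We
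determine how far this kernel can be sharpened, in any fixed dimension
$n\ge3$ and up to one factor of $\log\ell$. For moments of degree $2a$ with
$3\le a\le\ell$, the largest $L$ that always yields a moment matrix is of
order $(\ell-a)^2+\ell^{4/3}$. Likewise, for large $\ell$, Gaussian noise of
variance $C\ell^{-4/3}\log\ell$ turns every nonnegative form of degree
$2\ell$ into a sum of squares, and noise of variance $c\ell^{-4/3}$ does not.
For $a=\ell$, representing measures that depend affinely on the state exist
only if $L=O(\ell)$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

This paper is about the following question: \emph{How much must a feasible
point of a moment relaxation on the hypersphere $\Sp$ be blurred before it
has a representing measure?}

Level $\ell$ of the semidefinite programming hierarchy of Lasserre and
Parrilo~\cite{Las,Par} optimizes over maximally symmetric states $M$ on
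$(\R^n)^{\otimes\ell}$. Such a state has a $P$-representation
$M=\int P_M(y)\proj{y}^{\otimes\ell}dy$, but $P_M$ may be negative. Doherty
and Wehner~\cite{DW} observed that convolving $P_M$ with $(x\cdot y)^{2\ell}$
gives the $Q$-representation, which is nonnegative. This provides an explicit
approximate representing measure, and an error bound $O(1/\ell)$ for fixed
dimension and degree. The same kernel underlies the work of
Reznick~\cite{Rez95} and Blekherman~\cite{Ble}.

For polynomials of fixed degree the error of the hierarchy is now well
understood. Fang and Fawzi~\cite{FF} obtained $O(\ell^{-2})$ by changing the
shape of the kernel, and Blomenhofer and Laurent~\cite{BL} gave the
corresponding de Finetti theorem. The optimal worst case rate $\ell^{-4}$ was
announced in~\cite{BGH} (see also~\cite{BKS}).

The kernel of Doherty and Wehner has a further property that these rates do
not capture. It is essentially a Gaussian, of width $\ell^{-1/2}$, and it
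makes all moments genuine at once, up to the top degree $2\ell$. In quantum
optics, the least Gaussian blur that makes a $P$-representation positive is
called the nonclassical depth~\cite{Lee}. The dual question of when heat flow
on $\R^n$ turns a nonnegative polynomial into a sum of squares was studied by
Curto, di Dio, Korda and Magron~\cite{CDKM} (see also~\cite{dD}). They gave
examples and counterexamples, and settled the case of quartics in three
variables. On the sphere we are not aware of an earlier result that determines
how the necessary width decays with the degree.

\subsection{Result}

Let $dx$ be the uniform probability measure on $\Sp$, and let
$c_L^{-1}=\int(x\cdot y)^{2L}dx$. For a maximally symmetric state $M$ on
$\ell$ systems, $a\le\ell$, and a positive integer $L$, define
\[
 \tilde M_a^{(L)}:=c_L\iint (x\cdot y)^{2L}P_M(y)\,\proj{x}^{\otimes a}\,dx\,dy .
\]
For $L=\ell$ this is the approximation of Doherty and Wehner, and it tends to
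the reduced state $M_a$ as $L\to\infty$. We show that the threshold for $L$ is
governed by
\[
 \Lambda:=(\ell-a)^2+\ell^{4/3}.
\]
Throughout, $n\ge3$ is fixed, and $c,C$ denote positive constants that depend
only on $n$ and may change from line to line.

\begin{theorem}[Smoothing threshold]\label{thm:main}
Let $3\le a\le\ell$.
\begin{enumerate}
\item[(i)] If $L\ge C\Lambda$, there is a maximally symmetric state $M$ on
$\ell$ systems for which $\tilde M_a^{(L)}$ has no representing measure.
\item[(ii)] If $\ell^{5/4}\le L\le c\Lambda/\log\ell$, then
$\tilde M_a^{(L)}$ has a representing measure for every such $M$.
\end{enumerate}
\end{theorem}

Thus when nothing is traced out, the width $\ell^{-1/2}$ can be reduced to
$\ell^{-2/3+o(1)}$ and no further. We prove the theorem in its dual form,
which also holds for Gaussian noise. For a form $f$ of degree $2a$, let
$K_Lf$ and $G_tf$ be the forms of degree $2a$ whose values on the sphere are
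\[
 K_Lf(x)=c_L\int(x\cdot y)^{2L}f(y)\,dy,\qquad
 G_tf(x)=\E f(x+\sqrt t\,\gamma),
\]
where $\gamma$ is a standard Gaussian vector. Write $r^2=\sum x_i^2$. A form
$F$ of degree $2a$ has a \emph{level $\ell$ certificate} if $r^{2(\ell-a)}F$
is a sum of squares.

\begin{theorem}\label{thm:dual}
Let $3\le a\le\ell$, and let $\A$ be $K_L$ or $G_{1/L}$. In the second case
$L$ need not be an integer.
\begin{enumerate}
\item[(i)] If $L\ge C\Lambda$, there is a nonnegative form $f$ of degree $2a$
such that $\A f$ has no level $\ell$ certificate.
\item[(ii)] If $\ell^{5/4}\le L\le c\Lambda/\log\ell$, then $\A f$ has a level
$\ell$ certificate for every nonnegative form $f$ of degree $2a$.
\end{enumerate}
\end{theorem}

The measures produced in~\cite{DW,BL} are affine functions of $M$. For such
measures, the exponent of Doherty and Wehner is already optimal up to a
constant when $a=\ell$. So Theorem~\ref{thm:main}(ii) cannot be proved by the
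polynomial kernel method.

\begin{theorem}\label{thm:affine}
Suppose there is an affine map $M\mapsto\mu_M$ from maximally symmetric states
on $\ell$ systems to probability measures on $\Sp$, such that $\mu_M$
represents $\tilde M_\ell^{(L)}$. Then $L\le C\ell$.
\end{theorem}

Our method also bounds the level of a certificate in terms of the complex
zeros of a form (Theorem~\ref{thm:zeros}). None of our results changes the
worst case rate of the hierarchy at fixed degree. Their main interest lies in
degrees that grow with $\ell$.

\subsection{Proof idea}

The exponent $4/3$ comes from balancing two effects. First, $m$ spare degrees
allow a sum of squares to resolve details of size $1/m$. A blur of width
$L^{-1/2}$ should therefore suffice when $L$ is below $m^2$. Second, the blur
itself frees about $a^2/L$ degrees. Hence $m\approx\ell-a+a^2/L$, and solving
$L\approx m^2$ gives $L\approx\Lambda$.

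For the lower bound we shrink the Motzkin polynomial, following an idea of
Reznick~\cite{Rez05}, and multiply it by a form whose real zeros fill a band
around the equator. These zeros use up the available degree. The maximum
principle on great circles limits how much of it the blur can give back.

For the upper bound we write the blurred form as a sum of squares of
holomorphic functions and approximate those by polynomials. Approximating
square roots is a known route to certificates (see~\cite{BR}, and
also~\cite{ZG}). The difficulty here is that the values of the form may span a
range exponential in $\ell$, so uniform errors are too large. We therefore
measure errors against plurisubharmonic weights adapted to the form. The
extension theorem of Ohsawa and Takegoshi and the division theorem of Skoda
then show that no state can detect these errors.

\section{Basic concepts}

\subsection{States and sums of squares}

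As explained in~\cite{DW}, a maximally symmetric state $M$ is the same thing
as a linear functional $F\mapsto\av F=\tr(Z_FM)$ on forms of degree $2\ell$
that is nonnegative on squares and has $\av{r^{2\ell}}=1$. Here $Z_F$ is the
maximally symmetric matrix of $F$. We extend the functional complex linearly,
and to forms of lower even degree by multiplying with powers of $r^2$. If
$\bar q$ denotes the form with conjugated coefficients, then
$|\av{qq'}|^2\le\av{q\bar q}\av{q'\bar q'}$ for forms $q,q'$ of degree $\ell$.

By convex duality, $F$ has a level $\ell$ certificate if and only if
$\av F\ge0$ for all $M$. Similarly, a maximally symmetric matrix of trace one
has a representing measure if and only if its functional is nonnegative on all
nonnegative forms. By the Funk--Hecke formula, $K_L$ preserves forms of degree
$2a$, and $\tr(Z_f\tilde M_a^{(L)})=\av{K_Lf}$. Hence $\tilde M_a^{(L)}$ does
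not depend on the choice of $P_M$, and Theorem~\ref{thm:main} is the case
$\A=K_L$ of Theorem~\ref{thm:dual}.

\subsection{Gaussian noise}\label{sec:noise}

Let $\Gamma$ be an $n\times n$ matrix of independent standard Gaussians. For a
form $f$ of degree $2a$,
\begin{equation}\label{eq:G}
 G_tf=\E\,f\circ(I+\sqrt t\,\Gamma)=\sum_j\frac{(t/2)^j}{j!}\,r^{2j}\Delta^jf .
\end{equation}
The Gauss--Hermite rule with $a+1$ nodes has positive weights, is exact up to
degree $2a+1$, and has nodes of modulus at most $2\sqrt{a+1}$. Applying it to
each entry of $\Gamma$ gives $(a+1)^{n^2}$ real matrices $g$ and weights
$w_g>0$ with
\begin{equation}\label{eq:quad}
 \E\,p(I+\sqrt t\,\Gamma)=\sum_gw_g\,p(g),\qquad \|g-I\|\le C\sqrt{at},
\end{equation}
for all polynomials $p$ of degree at most $2a$.

For $x\in\Sp$, the symmetrized density of $y=x+\sqrt t\,\gamma$ is
$(2\pi t)^{-n/2}e^{-(1+|y|^2)/2t}\cosh(x\cdot y/t)$. Expanding the hyperbolic
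cosine gives the following \emph{Poisson representation}. To sample $y$ up to
sign, draw $j$ from the Poisson law with mean $1/2t$. Then draw independently
$|y|^2\sim t\chi^2_{2j+n}$, and a direction $\hat y$ with density
$c_j(x\cdot\hat y)^{2j}$.

\subsection{Polynomial inequalities}

In the upper bounds $\ell$ is larger than a constant depending on $n$. We
write $X\lesssim Y$ for $X\le\ell^CY$, and $X\approx Y$ if also $Y\lesssim X$.
In a lemma, the exponent may also depend on the exponents in its hypotheses.

We use Bernstein's growth inequality: a polynomial of degree $d$ that is
bounded by $A$ on a complex ball is bounded by $\lambda^dA$ on the concentric
ball that is $\lambda\ge1$ times larger. We also need the following standard
fact.

\begin{lemma}\label{lem:cube}
Let $p$ be a polynomial of degree at most $2\ell$ in at most $n^2$ variables.
Suppose it is nonnegative, with mean $A$, on the real cube of half-side $s$
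centered at $x$. Then $|p(x+w)|\lesssim A$ for all complex $w$ with
$|w|\le s\ell^{-3}$.
\end{lemma}
\begin{proof}
By Markov's inequality, a partial derivative multiplies the maximum on the
cube by at most $4\ell^2/s$. So $p$ exceeds half its maximum on a subcube of
side $cs/\ell^2$, and the maximum is $\lesssim A$. Now sum the Taylor series
at $x$.
\end{proof}

\subsection{Complex analysis}

Let $\Omega$ be a unit ball, or a product of two unit balls, in $\C^N$, and
let $\Psi$ be plurisubharmonic (psh) on $\Omega$. We use three theorems, with
constants that depend only on $N$.

\emph{H\"ormander's theorem}~\cite{Hor}. If $\alpha$ is a
$\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-2\Psi}<\infty$,
then $\bar\partial u=\alpha$ has a solution with
$\int|u|^2e^{-2\Psi}\le C\int|\alpha|^2e^{-2\Psi}$.

\emph{The extension theorem}~\cite{OT}. If $Y$ is a complex linear subspace
and $h$ is holomorphic on $\Omega\cap Y$ with
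$J=\int_{\Omega\cap Y}|h|^2e^{-2\Psi}<\infty$, then $h$ extends
holomorphically to $\Omega$ with $\int_\Omega|h|^2e^{-2\Psi}\le CJ$.

\emph{Skoda's theorem}~\cite{Sko}. Let $u=(u_i)$ be a tuple of more than $N$
holomorphic functions, and let $R$ be holomorphic with
$J=\int|R|^2|u|^{-4N-2}e^{-2\Psi}<\infty$. Then $R=\sum u_ih_i$ with
holomorphic $h_i$ satisfying $\int|h|^2|u|^{-4N}e^{-2\Psi}\le2J$.

\section{Limits on smoothing}

We use twice that if $y$ has density $c_L(x\cdot y)^{2L}$, then
$\beta=1-(x\cdot y)^2$ has the Beta law with parameters $(n-1)/2$ and $L+1/2$.

\subsection{For affine measures}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Let $\mu_y$ be the measure assigned to $\proj y^{\otimes\ell}$. Since the map
is affine, $p(y)=\mu_y(D)$ is a nonnegative form of degree $2\ell$ for each
Borel set $D$. Cover $\Sp$ by $C$ sets of diameter at most $1/4$. For one of
them, $p(y_0)\ge1/C$ at some point $y_0$. Fix $x_0$ in this set $D$.

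A great circle through $y_0$ meets the band $|x_0\cdot y|\le1/4$ in an arc of
length at least $1/2$. By the Remez inequality for trigonometric polynomials,
$p(y)\ge C^{-\ell}$ at some $y$ on this arc. Note that $|x\cdot y|\le1/2$ for
all $x\in D$. Testing with $f(x)=(r^2-(x\cdot y)^2)^\ell$ gives
\[
 (3/4)^\ell C^{-\ell}\le\int f\,d\mu_y=K_Lf(y)=\E\beta^\ell
 =\prod_{i=0}^{\ell-1}\frac{(n-1)/2+i}{L+n/2+i}
 \le\Big(\frac{\ell+n}L\Big)^\ell .\qedhere
\]
\end{proof}

\subsection{For arbitrary measures}\label{sec:lower}

Let $\mathfrak m(u,v,w)=u^4v^2+u^2v^4-3u^2v^2w^2+w^6$ be the Motzkin form,
which is nonnegative but not a sum of squares~\cite{Mot}.

\begin{proof}[Proof of Theorem~\ref{thm:dual}(i)]
Rescale $\A$ so that it fixes the constant function on the sphere. For even
$f$ we then have $\A f(x)=\E f(y)$, where $y\in\Sp$ is a random point whose
distance $d=|y-x|$ satisfies
\begin{equation}\label{eq:subg}
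 \E\,e^{cLd^2}\le C .
\end{equation}
For $K_L$, choose the sign of $y$ so that $x\cdot y\ge0$. Then $d^2\le2\beta$,
and \eqref{eq:subg} follows from the Beta density. By the Poisson
representation, $G_{1/L}$ is a mixture of the $K_j$. The weights are those of
the Poisson law with mean $L/2$, multiplied by the increasing function
$\E(\chi^2_{2j+n})^a$ and normalized. So $j<L/4$ has probability at most
$e^{-cL}$, and \eqref{eq:subg} follows again because $d^2\le2$.

Suppose the claim is false. Then there is a sequence of triples $(a,\ell,L)$
with $L/\Lambda\to\infty$ for which every $\A f$ with $f\ge0$ has a
certificate. Put
\[
 k=a-3,\qquad \mu=\ell-k+\ell^{2/3},\qquad \delta=(\mu^2L)^{-1/4}.
\]
Then $k\le\mu^{3/2}$, and along the sequence $\mu^2/L\to0$, $\mu\delta\to0$
and $\delta\sqrt L\to\infty$.

\emph{Step 1: the form.} Fix a smooth even probability density $\omega$ that
is positive exactly on $(-\frac12,\frac12)$. Its potential
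$u(s)=\int\log|s-s'|\,\omega(s')\,ds'$ is continuous on $\C$, smooth on $\R$,
and harmonic off $[-\frac12,\frac12]$. For $1\le j\le k$ let $s_j$ be the
$(j-\frac12)/k$ quantile of $\omega$, and set
\[
 b(x)=\prod_{j=1}^k(x_n^2-s_j^2r^2),\qquad
 f(x)=b(x)\,\mathfrak m(x_1/\delta,x_2/\delta,x_n).
\]
The $s_j$ are symmetric about $0$, so $b=\prod(x_n-s_j)^2$ on the sphere, and
$f$ is a nonnegative form of degree $2a$.

For any function $g$, the difference $\sum g(s_j)-k\int g\omega$ is bounded by
the total variation of $g$ on $[-\frac12,\frac12]$. Taking
$g(s)=\log|x_n-s|$ gives $\log b=2ku(x_n)+O(1)$ for $|x_n|\ge3/4$. Truncating
this $g$ from below at $-\log(k+2)$ gives $\log b\le2ku(x_n)+C\log(k+2)$
everywhere on the sphere. Together,
\[
 \log b(x)\le C+V(x_n),\qquad V(s)=2ku(s)+C\mu(1-s^2),
\]
and $V$ is $C\mu^{3/2}$-Lipschitz on $[-1,1]$.

\emph{Step 2: the blurred form.} Let $F=\A f$, and let $x\in\Sp$ have
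$x_n=\cos\theta$. Then $|y_n-x_n|\le d|\sin\theta|+d^2$. Since
$\mu^3/L=o(\mu)$, for each fixed $\eps>0$ we eventually have
\[
 V(y_n)\le V(x_n)+\mu\sin^2\theta+\eps Ld^2 .
\]
The Motzkin factor of $f(y)$ is at most
$C(1+|\sin\theta|/\delta)^6(1+d\sqrt L)^6$. For small $\eps$,
\eqref{eq:subg} now gives
\begin{equation}\label{eq:envelope}
 F(x)\le\big(\E f(y)^2\big)^{1/2}
 \le Ce^{2ku(\cos\theta)+C\mu\sin^2\theta}\,(1+|\sin\theta|/\delta)^6 .
\end{equation}
Let $e$ be the last basis vector. For $w$ in the plane of the first two, put
$x(w)=e\cos(\delta|w|)+(w/|w|)\sin(\delta|w|)$. Fix $w$ and take $x=x(w)$. As
$d/\delta\to0$ in probability and $k\delta^2\to0$, the ratio $f(y)/b(e)$ tends
to $\mathfrak m(w,1)$ in probability. It is bounded in $L^2$ by
\eqref{eq:envelope}. Hence
\begin{equation}\label{eq:limit}
 F(x(w))/b(e)\longrightarrow\mathfrak m(w,1).
\end{equation}

\emph{Step 3: the squares.} Write $F=|q|^2$ on the sphere, where $q$ is a
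vector of real forms of degree $\ell$. For a unit vector $w$ in the plane, let
$Q(\zeta)=q(e\cos\zeta+w\sin\zeta)$. Consider
\[
 \log|Q(\zeta)|-ku(\cos\zeta)-(\ell-k)\operatorname{Im}\zeta
 -C\mu\operatorname{Re}(1-e^{2i\zeta})-3\log|1-i\zeta/\delta| .
\]
This function is subharmonic in the upper half plane. It is bounded above
there, because $Q$ is a trigonometric polynomial of degree at most $\ell$ and
$u(\cos\zeta)\ge\operatorname{Im}\zeta-C$. On the real axis it is at most $C$
by \eqref{eq:envelope}. By the Phragm\'en--Lindel\"of principle it is at most
$C$ throughout. Using $|Q(\bar\zeta)|=|Q(\zeta)|$ and $k\le\mu^2$, we obtain
\[
 |Q(\delta\zeta)|\le C\sqrt{b(e)}\,(1+|\zeta|)^3
 \qquad\text{for }|\zeta|\le R:=\frac1{2\mu\delta}.
\]
By Cauchy's estimates, the $j$th Taylor coefficient of
$Q(\delta\zeta)/\sqrt{b(e)}$ has norm at most $CR^{3-j}$. So at each fixed
$w$, the entire function $q(x(w))/\sqrt{b(e)}$ differs from its cubic Taylor
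polynomial by $O(1/R)$, and $R\to\infty$. By \eqref{eq:limit},
$\mathfrak m(w,1)$ is then a pointwise limit of sums of squares of cubics.
These form a closed cone, which is a contradiction.
\end{proof}

\section{Polynomials and weights}

This section develops a way to convert pointwise bounds at complex points into
bounds on $\av\cdot$. Let $\B$ be the unit ball of $\C^n$ and $\Sc$ its
boundary, with the uniform probability measure. The product $z\cdot w$ is
bilinear.

\subsection{Weights}

For an integer $0\le k\le\ell$, a \emph{weight of degree $k$} is a real
function $\ph$ on $\C^n\setminus\{0\}$ such that $k\log|z|+\ph$ is psh,
$\ph(\lambda z)=\ph(\bar z)=\ph(z)$ for all $\lambda\ne0$, and $\ph$ is
$\ell^C$-Lipschitz on $\Sc$. It is then also a weight of every larger degree
up to $\ell$. Finite maxima and convex combinations of weights of degree $k$
are weights of degree $k$. Inequalities such as $|q|\le e^\ph$ are meant on
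$\Sc$ unless another set is named.

We need two examples. The first is the \emph{envelope} of a finite set
$\mathcal P$ of real forms of degree $2k$, not all zero:
\begin{equation}\label{eq:env}
 2\ph(z)=\max_{p\in\mathcal P}\ \max_{U\in\mathrm U(n)}
 \big(\log|p(Uz)|-\ell^8\|U-I\|\big),\qquad z\in\Sc .
\end{equation}
It is Lipschitz because any $z,z'\in\Sc$ are related by a unitary $U$ with
$\|U-I\|\le C|z-z'|$. A continuous supremum of psh functions is psh, so $\ph$
is a weight of degree $k$.

The second is $\vartheta(z)=\log(\|z\|/|z|)$, where $\|z\|$ is the maximum of
$|z\cdot(e+ie')|$ over real orthonormal pairs $e,e'$. This is a weight of
degree one that vanishes on $\Sp$. Every $z$ is a complex multiple of some
$x+iv$ with $x\perp v$ and $|v|\le|x|$. Since $\|x+iv\|\ge|x|+|v|$,
\begin{equation}\label{eq:theta}
 \vartheta(z)\ge\tfrac12\log(1+|v|/|x|)\ge|v|/(3|x|).
\end{equation}

Let $q$ be a form of degree at most $2\ell$, and let $\ph$ be a weight or a
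sum of two weights. The mean value inequality and Cauchy's estimates on balls
of radius $\ell^{-C}$ give
\begin{equation}\label{eq:mean}
 \max_\Sc|\partial^\alpha q|e^{-\ph}\lesssim\int_\Sc|q|e^{-\ph}
 \qquad(|\alpha|\le n).
\end{equation}
We may thus pass freely between weighted $L^1$, $L^2$ and maximum norms. All
our spaces of forms have dimension $\lesssim1$. We will also use Euler's
identity: for $0\le j\le\deg q$,
\begin{equation}\label{eq:euler}
 q=\sum_{|\alpha|=j}c_\alpha z^\alpha\partial^\alpha q,\qquad 0<c_\alpha\le1 .
\end{equation}

Let $\ph$ be a weight of degree $k$. By its symmetry, the forms of degree $k$
have an orthonormal basis $(q_i)$ in $L^2(\Sc,e^{-2\ph})$ consisting of real
forms. We call it a \emph{basis for $\ph$} in degree $k$. Part (a) of the next
lemma is the argument of Demailly~\cite{Dem}. Part (b) uses extension from the
diagonal, as in~\cite{DEL}.

\begin{lemma}\label{lem:split}
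Let $\ph,\ph'$ be weights of degrees $k,k'$.
\begin{enumerate}
\item[(a)] A basis for $\ph$ in degree $k$ satisfies
$\sum_i|q_i|^2\approx e^{2\ph}$.
\item[(b)] A form $R$ of degree $k+k'$ with $|R|\le e^{\ph+\ph'}$ is a sum of
$\lesssim1$ products $qq'$ of forms of degrees $k,k'$ with
$|q|\lesssim e^\ph$ and $|q'|\lesssim e^{\ph'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Phi=k\log|z|+\ph$ and $\Phi'=k'\log|z|+\ph'$. These functions are
invariant under multiplication by phases. Passing to a homogeneous component
therefore does not increase a weighted $L^2$ norm.

(a) The upper bound follows from \eqref{eq:mean}. For $z_0\in\Sc$, extend the
function $\lambda z_0\mapsto\lambda^ke^{\ph(z_0)}$ from the line $\C z_0$ to
$\B$ with $\Psi=\Phi$. The component of degree $k$ has value $e^{\ph(z_0)}$ at
$z_0$ and norm at most $C$ in $L^2(\Sc,e^{-2\ph})$. This gives the lower
bound.

(b) Extend $R$ from the diagonal to $\B\times\B$ with
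$\Psi=\Phi(z)+\Phi'(w)$. The extension has norm at most $C$, and so do its
components $U_{ij}$ of bidegree $(i,j)$. Finiteness of the radial integrals
forces $U_{ij}=0$ unless $i>k-n$ and $j>k'-n$. Hence $R(z)=\sum U_{ij}(z,z)$,
summed over $i+j=k+k'$ with $|i-k|<n$.

Expand each such $U_{ij}$ in an orthonormal basis of the forms of degree $i$
in $L^2(\Sc,e^{-2\ph})$. This writes $R$ as a sum of $\lesssim1$ products of
forms of degrees $i,j$ with weighted $L^2$ norms at most $C$. If $i>k$, apply
\eqref{eq:euler} with $|\alpha|=i-k$ to the first factor and move $z^\alpha$
to the second. If $i<k$, do the reverse. The bounds follow from
\eqref{eq:mean}.
\end{proof}

\subsection{Evaluation on a state}

Fix a state $M$. None of the estimates below depends on it. Define
\[
 W_k(\ph)=\max\{\av{q\bar q}: q\text{ a form of degree }k,\ |q|\le e^\ph\},
 \qquad W=W_\ell .
\]

\begin{lemma}\label{lem:W}\leavevmode
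\begin{enumerate}
\item[(a)] If $\ph$ is a weight of degree $k$ with basis $(q_i)$, then
\[
 W(\ph)\approx W(\ph+(\ell-k)\vartheta)\approx W_k(\ph)\le\av{\textstyle\sum q_i^2}.
\]
\item[(b)] If $\ph,\ph'$ are weights and $R$ is a form of degree $2\ell$ with
$|R|\le e^{\ph+\ph'}$, then $|\av R|\lesssim\sqrt{W(\ph)W(\ph')}$.
\item[(c)] If $\ph$ is the maximum of $\lesssim1$ weights $\ph_g$, then
$W(\ph)\lesssim\max_gW(\ph_g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $m=\ell-k$, and let $q$ have degree $k$ with $|q|\le e^\ph$. Then
$q=\sum c_iq_i$ with $\sum|c_i|^2\le1$, which gives the last inequality. The
forms $\binom m\alpha^{1/2}z^\alpha q$ with $|\alpha|=m$ are bounded by
$e^\ph$, and $\sum\binom m\alpha z^{2\alpha}=r^{2m}$. Hence
$W_k(\ph)\lesssim W(\ph)\le W(\ph+m\vartheta)$.

Conversely, by Lemma~\ref{lem:split}(b), a form of degree $\ell$ bounded by
$e^{\ph+m\vartheta}$ is a sum of $\lesssim1$ products $qp$, where
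$|q|\lesssim e^\ph$, and $p$ has degree $m$ and satisfies $|p|\lesssim1$ on
$\Sp$. Let $(p_j)$ be a real orthonormal basis of the forms of degree $m$ in
$L^2(\Sp)$. By rotation invariance $\sum p_j^2$ is the dimension times
$r^{2m}$. Expanding $p$ in this basis gives
$\av{qp\,\bar q\bar p}\lesssim\sum_j\av{q\bar q\,p_j^2}\lesssim\av{q\bar q}$.
So $W(\ph+m\vartheta)\lesssim W_k(\ph)$.

(b) This follows from Lemma~\ref{lem:split}(b) with $k=k'=\ell$ and the
Cauchy--Schwarz inequality.

(c) Put $\ph_{g,s}=(1-s)\ph+s\ph_g$. Applying (b) to $q\bar q$ gives
$W(\ph_{g,s/2})\lesssim\sqrt{W(\ph)W(\ph_{g,s})}$. Let $s$ be the largest
power of $1/2$ with $s\le1/(8n+4)$. A bounded number of iterations gives
\begin{equation}\label{eq:holder}
 W(\ph_{g,s})\lesssim W(\ph)^{1-s}\,W(\ph_g)^s .
\end{equation}
Next let $d=\lfloor\ell/(2n+1)\rfloor$ and $\eps=d/\ell\ge2s$. Each
$\eps\ph_g$ is a weight of degree $d$. Let $u=(u_{g,i})$ list bases for all of
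them, so that $|u|\approx e^{\eps\ph}$.

Let $R=q\bar q$, where $q$ attains $W(\ph)$. Apply Skoda's theorem on $\B$
with
\[
 \Psi=(2-(2n+1)\eps)(\ell\log|z|+\ph).
\]
The integrand $|R|^2|u|^{-4n-2}e^{-2\Psi}$ is homogeneous of degree zero and
$\lesssim1$. Taking homogeneous components and using \eqref{eq:mean}, we get
$R=\sum u_{g,i}h_{g,i}$, with forms $h_{g,i}$ of degree $2\ell-d$ such that
$|h_{g,i}|\lesssim e^{(2-\eps)\ph}$. As $\ph_g\le\ph$,
\[
 |u_{g,i}h_{g,i}|\lesssim e^{(2-\eps)\ph+\eps\ph_g}\le e^{2\ph_{g,s}} .
\]
By (b), $W(\ph)=\av R\lesssim\max_gW(\ph_{g,s})$. Together with
\eqref{eq:holder} this gives the claim.
\end{proof}

\subsection{Holomorphic sums of squares}

Define the tube
\[
 X_\rho=\{z=x+iv\in\C^n: z\cdot z=1,\ |v|<\rho\}.
\]
Its points satisfy $x\perp v$ and $|x|^2=1+|v|^2$. The next lemma shows that
$m$ spare degrees make a sum of squares on this tube nearly nonnegative on all
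states.

\begin{lemma}\label{lem:tube}
Let $\ph$ be a weight of degree $\ell-m$, let $\ell^{-2}\le\rho\le1/2$, and
let $H$ be a real form of even degree at most $2\ell$ with
$|H|\lesssim e^{2\ph}$. Suppose there are countably many holomorphic functions
$\psi_j$ on $X_\rho$, real on $\Sp$, such that
\[
 H=\sum\psi_j^2,\qquad \sum|\psi_j|^2\lesssim|z|^{2\ell}e^{2\ph}
 \qquad\text{on }X_\rho .
\]
Then $\av H\ge-\ell^Ce^{-m\rho/10}\,W(\ph)$.
\end{lemma}
\begin{proof}
Multiplying by a power of $r^2$, we may assume $\deg H=2\ell$. Replace each
$\psi_j$ by its even and odd parts. Then replace each function $\psi$ whose
parity differs from that of $\ell$ by $z_1\psi,\dots,z_n\psi$. The hypotheses
are preserved, and every $\psi_j$ now extends to the complex cone over
$X_\rho$ as a holomorphic function that is homogeneous of degree $\ell$.

Let $\chi$ be the function of $\vartheta$ that equals $1$ for
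$\vartheta\le\rho/10$, equals $0$ for $\vartheta\ge\rho/5$, and is linear in
between. By \eqref{eq:theta} its support lies in that cone, and
$|\bar\partial\chi|\le C/(\rho|z|)$. Put $\eta=e^{-m\rho/10}$ and
$\ph'=\ph+m\vartheta$. Wherever $\chi\ne1$ we have
$e^{-\ph'}\le\eta e^{-\ph}$.

Use H\"ormander's theorem on $\B$, with $\Psi=\ell\log|z|+\ph'$, to solve
$\bar\partial u_j=\bar\partial(\chi\psi_j)=\psi_j\bar\partial\chi$. Let $q_j$
be the component of degree $\ell$ of the holomorphic function
$\chi\psi_j-u_j$. Then $\chi\psi_j-q_j$ is a Fourier component of $u_j$ under
multiplication by phases, so
\[
 \sum_j\int_\Sc|\chi\psi_j-q_j|^2e^{-2\ph'}\lesssim\eta^2 .
\]
By conjugation symmetry we may replace $q_j$ by the real form
$(q_j+\bar q_j)/2$. The series $\sum q_j^2$ converges, and
\[
 R:=H-\sum q_j^2=(1-\chi^2)H+\sum(\chi\psi_j-q_j)(\chi\psi_j+q_j).
\]
The Cauchy--Schwarz inequality gives $\int_\Sc|R|e^{-2\ph'}\lesssim\eta$, so
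$|R|\lesssim\eta e^{2\ph'}$ by \eqref{eq:mean}. Parts (b) and (a) of
Lemma~\ref{lem:W} give $|\av R|\lesssim\eta W(\ph')\lesssim\eta W(\ph)$.
Finally, $\av H\ge\av R$.
\end{proof}

\section{The existence of representing measures}

In this section $f$ is a nonzero nonnegative form of degree $2a$, with
$a\le\ell$.

\subsection{Noise frees degrees}

We first show that a blurred form is controlled by a weight of lower degree.

\begin{lemma}\label{lem:free}
There is $c_0=c_0(n)>0$ with the following property. Let
$\ell^{-3}\le t\le\ell^{-6/5}$, let $F=G_tf$, and let $m$ be an integer with
$0\le m\le c_0a^2t/\log\ell$. Then there is a weight $\ph$ of degree $a-m$
with $|F|\lesssim e^{2\ph}$ on $\Sc$ and $e^{2\ph}\lesssim F$ on $\Sp$.
\end{lemma}
\begin{proof}
Write $f_t(x)=\E f(x+\sqrt t\,\gamma)$ for $x\in\R^n$, so that
$F(x)=|x|^{2a}f_t(x/|x|)$. We have
$\partial_if_t=t^{-1/2}\E\,\gamma_if(x+\sqrt t\,\gamma)$. Evaluating this by
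Gauss--Hermite quadrature gives $|\partial_if_t|\le2\sqrt{(a+1)/t}\,f_t$. Fix
$x\in\Sp$. It follows that $F\le2F(x)$ on the real cube of half-side
$\ell^{-3}$ about $x$.

Let $\eps=at/2$. The Gaussian density with mean $(1+\eps)x$ and variance
$(1+\eps)^2t/4\le t/2$ is at most $2^ne^{\eps^2/t}$ times the one with mean
$x$ and variance $t$. By homogeneity,
$(1+\eps)^{2a}f_{t/4}(x)\le2^ne^{\eps^2/t}f_t(x)$. Since
$(1+\eps)^2\ge e^\eps$, this gives
\[
 f_{t/4}(x)\le2^ne^{-a^2t/4}F(x).
\]
The mean of $f$ on the cube of half-side $\sqrt t$ about $x$ is at most
$Cf_{t/4}(x)$. Lemma~\ref{lem:cube} therefore gives, for complex
$|w|\le\ell^{-6}$,
\begin{equation}\label{eq:local}
 |F(x+w)|\lesssim F(x),\qquad |f(x+w)|\lesssim e^{-a^2t/4}F(x).
\end{equation}

Split the series in \eqref{eq:G} as $F=T+r^{2m}P$, where $T$ collects the
terms with $j<m$. Let $\mathcal P$ consist of $P$ and the derivatives
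$\partial^\alpha T$ with $|\alpha|=2m$. These forms have degree $2(a-m)$. Let
$\ph$ be their envelope \eqref{eq:env}. Euler's identity \eqref{eq:euler}
applied to $T$ gives $|F|\lesssim e^{2\ph}$ on $\Sc$.

If $m=0$ then $T=0$. Otherwise, by \eqref{eq:local} and Cauchy's estimates,
$T$ and the $\partial^\alpha T$ are bounded by $\ell^{Cm}e^{-a^2t/4}F(x)$ on
the complex ball of radius $\ell^{-6}/4$ about $x$. This is at most $F(x)$ if
$c_0$ is small. Also $|r^{2m}|\ge1/2$ on this ball. Hence every
$p\in\mathcal P$ satisfies $|p|\lesssim F(x)$ there. By Bernstein's growth
inequality,
\[
 |p(Ux)|\lesssim F(x)\max\{1,4\ell^6\|U-I\|\}^{2\ell}\le F(x)\,e^{\ell^8\|U-I\|}
\]
for all unitary $U$. Thus $e^{2\ph(x)}\lesssim F(x)$.
\end{proof}

\subsection{Two rounds of noise}

One round of noise provides the weight. A second provides the holomorphic sum
of squares.

\begin{lemma}\label{lem:two}
There is $A=A(n)$ such that, if
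$A\Lambda^{-1}\log\ell\le t,t'\le\ell^{-6/5}$, every state satisfies
\[
 \av{G_tG_{t'}f}\ge\ell^{-C\ell}\int f\,dx .
\]
\end{lemma}
\begin{proof}
We choose $A$ last. No other constant depends on it.

\emph{Step 1: reserving a sum of squares.} Let $F=G_{t'}f$ and
$m_0=\lfloor c_0a^2t'/(2\log\ell)\rfloor$. Lemma~\ref{lem:free} gives a weight
$\ph_0$ of degree $a-2m_0$. Let $(q_i)$ be a basis for $\ph_0$ in degree $a$,
and put $\sigma=\sum q_i^2$. By Lemma~\ref{lem:split}(a), $\sigma\approx F$ on
$\R^n$. So for some $\delta=\ell^{-C}$, the form $h=F-\delta\sigma$ satisfies
\begin{equation}\label{eq:h}
 0\le h\lesssim\sigma\ \text{ on }\R^n,\qquad
 |h|\lesssim\sum|q_i|^2\ \text{ on }\C^n .
\end{equation}
We will apply Lemma~\ref{lem:tube} to $H=G_th$.

\emph{Step 2: the weight.} With $g,w_g$ as in \eqref{eq:quad}, put
\[
 \ph_g(z)=\ph_0(gz)+a\log(|gz|/|z|)+\tfrac12\log w_g,\qquad \ph=\max_g\ph_g .
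\]
Up to a constant, $(a-m_0)\log|z|+\ph_g$ equals
\[
 \big[(a-2m_0)\log|gz|+\ph_0(gz)\big]+m_0\big[2\log|gz|-\log|z|\big].
\]
The first bracket is psh. So is the second, because
$\|g-I\|\le C\ell^{-1/10}$ and the Fubini--Study form is strictly positive on
projective space. Hence $\ph$ is a weight of degree $\ell-m$, where
$m=\ell-a+m_0$.

The forms of degree $a$ bounded by $e^{\ph_g}$ are exactly the forms
$\sqrt{w_g}\,q\circ g$ with $|q|\le e^{\ph_0}$. Expanding $q$ in the basis
gives $W_a(\ph_g)\le w_g\av{\sigma\circ g}$. By parts (a) and (c) of
Lemma~\ref{lem:W},
\begin{equation}\label{eq:Wbound}
 W(\ph)\lesssim\sum_gw_g\av{\sigma\circ g}=\av{G_t\sigma}.
\end{equation}
By \eqref{eq:quad} and Lemma~\ref{lem:split}(a) we also have
\begin{equation}\label{eq:N}
 N(z):=\E\sum_i|q_i(z+\sqrt t\,\Gamma z)|^2
 =\sum_{g,i}w_g|q_i(gz)|^2\lesssim|z|^{2a}e^{2\ph(z)} .
\end{equation}
With \eqref{eq:h}, this shows $|H|\lesssim e^{2\ph}$ on $\Sc$.

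\emph{Step 3: the holomorphic squares.} Let $\rho=\sqrt{t\log\ell}$. Let
$\psi_j(z)$ be the coefficients of the function
\[
 y\longmapsto(2\pi t)^{-n/4}\sqrt{h(y)}\,e^{-(z-y)\cdot(z-y)/4t}
\]
in a real orthonormal basis of $L^2(\R^n)$. They are entire, and real on
$\R^n$. For $z=x+iv\in X_\rho$, Parseval's identity and \eqref{eq:h} give
\begin{gather*}
 \sum\psi_j(z)^2=(e^{t\Delta/2}h)(z)=H(z),\\
 \sum|\psi_j(z)|^2=e^{|v|^2/2t}\,\E h(x+\sqrt t\,\gamma)
 \lesssim\E\,\sigma(x+\sqrt t\,\gamma).
\end{gather*}
To compare the last term with $N(z)$, note that every real polynomial $q$
satisfies
\begin{equation}\label{eq:planch}
 \E|q(x+\sqrt s\,\gamma+iv')|^2\ge e^{-|v'|^2/2s}\,\E\,q(x+\sqrt s\,\gamma)^2
\end{equation}
for $v'\in\R^n$ and $s>0$. Indeed, let $p(y)=q(y)e^{-(y-x)\cdot(y-x)/4s}$. The
modulus of its unitary Fourier transform $\hat p$ is even, so
\[
 \int|p(y+iv')|^2dy=\int|\hat p(\xi)|^2\cosh(2\xi\cdot v')\,d\xi\ge\int p(y)^2dy,
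\]
which is \eqref{eq:planch}.

Since $x\perp v$, the vectors $\Gamma x$ and $\Gamma v$ are independent. Apply
\eqref{eq:planch} with $s=t|x|^2\in[t,2t]$ and $v'=v+\sqrt t\,\Gamma v$.
Jensen's inequality and a comparison of Gaussian densities give
\[
 N(z)\ge e^{-(1+nt)|v|^2/2t}\,\E\,\sigma(x+\sqrt s\,\gamma)
 \ge\frac{2^{-n/2}}{\ell}\,\E\,\sigma(x+\sqrt t\,\gamma).
\]
By \eqref{eq:N} and $|z|\ge1$, all hypotheses of Lemma~\ref{lem:tube} hold.
Using \eqref{eq:Wbound}, we conclude that
\begin{equation}\label{eq:final}
 \av{G_tF}=\delta\av{G_t\sigma}+\av H
 \ge\big(\delta-\ell^Ce^{-m\rho/10}\big)\av{G_t\sigma}.
\end{equation}

\emph{Step 4: the parameters.} If $\ell-a<\ell^{2/3}$, then $a\ge\ell/2$ and
$\Lambda\le2\ell^{4/3}$, so
$m_0\ge\lfloor c_0A\ell^{2/3}/16\rfloor\ge\ell^{2/3}$ for large $A$. In all
cases, therefore, $m^2\ge\Lambda/2$ and $m\rho\ge\sqrt{A/2}\,\log\ell$. For
large $A$ the bracket in \eqref{eq:final} is at least $\delta/2$.

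It remains to bound $\av{G_t\sigma}$ from below. The function
$g\mapsto\av{\sigma\circ g}$ is a nonnegative form of degree $2a$ on real
matrices. Its mean on the cube of half-side $\sqrt t$ about $I$ is at most
$C\av{G_t\sigma}$. By Lemma~\ref{lem:cube} and Bernstein's growth inequality,
it is at most $\ell^{C\ell}\av{G_t\sigma}$ on $\mathrm O(n)$. Its average over
$\mathrm O(n)$ is
\[
 \int\sigma\,dx\gtrsim\int F\,dx=\E|e+\sqrt{t'}\gamma|^{2a}\int f\,dx\ge\int f\,dx,
\]
where $e$ is any unit vector. This proves the lemma.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:dual}(ii)]
For small $c$, the range of $L$ is empty unless $\ell$ is large.
Lemma~\ref{lem:mix} in the appendix writes
\[
 \A=\int G_tG_{t'}P\,d\nu+\mathcal R,
\]
where $t,t'\in[c'/L,C/L]$ with $c'=c'(n)>0$, each $P$ is a positive
convolution, $\int P1\,d\nu\ge\ell^{-C\ell}$, and
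$\|\mathcal Rf\|_\infty\le\ell^{C\ell}e^{-c'L}\|f\|_\infty$. If $c$ is small,
Lemma~\ref{lem:two} applies to each $Pf$. The main term thus contributes at
least $\ell^{-C\ell}\int f\,dx$ to $\av{\A f}$.

A state has modulus at most one on each monomial. By Markov's inequality,
$|\av R|\le\ell^{C\ell}\|R\|_\infty$ for every form $R$ of degree $2a$. Also
$\|f\|_\infty\lesssim\int f\,dx$, because the reproducing kernel of these
forms on the sphere is bounded by their dimension. Hence
\[
 \av{\A f}\ge\big(\ell^{-C\ell}-\ell^{C\ell}e^{-c'L}\big)\int f\,dx\ge0,
\]
since $L\ge\ell^{5/4}$. This holds for every state, so $\A f$ has a level
$\ell$ certificate.
\end{proof}

\section{Consequence for the hierarchy of semidefinite programs}

The degree bounds of~\cite{Rez95,DW,FF} depend on the ratio of the maximum of
a form to its minimum. Lemma~\ref{lem:tube} gives a bound that depends only on
the degree and the distance $\rho$ to the complex zeros. For fixed $\rho$ it
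requires $O(\log a)$ additional levels, although that ratio may be exponential
in $a$.

\begin{theorem}\label{thm:zeros}
Let $0<\rho\le1/2$, and let $F$ be a form of degree $2a$ that is positive on
$\Sp$. Suppose that $F(x+iv)\ne0$ for all $x\in\Sp$ and $v\in\R^n$ with
$|v|\le\rho$. Then $F$ has a level $\ell$ certificate whenever $\ell\ge2$ and
\[
 \ell-a\ge C\rho^{-1}\log\ell .
\]
Conversely, for each $\rho$ some sextic satisfying these assumptions has no
certificate at any level $3\le\ell\le c/\rho$.
\end{theorem}
\begin{proof}
The inequality implies that $\ell$ is large and $\rho\ge1/\ell$. Every
$z\in X_{\rho/10}$ is at distance at least $\rho/10$ from the zeros of $F$.
Factoring $F$ on complex lines through $z$ gives
$|F(z')|\le|F(z)|(1+10|z'-z|/\rho)^{2a}$ for all $z'$. Hence the envelope
$\ph$ of $\{F\}$ satisfies $|z|^{2a}e^{2\ph}=|F|$ on $X_{\rho/10}$.

Let $\sigma$ be the sum of the squares of a basis for $\ph$ in degree $a$.
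Choose $\delta=\ell^{-C}$ with $|\delta\sigma|\le|F|/2$ on $X_{\rho/10}$. Then
$H=F-\delta\sigma$ is positive on $\Sp$ and has no zeros on this tube. The
tube deformation retracts to $\Sp$, so it is simply connected. Thus $H$ has a
holomorphic square root there that is real on $\Sp$. Lemmas~\ref{lem:tube}
and~\ref{lem:W}(a) give
\[
 \av F\ge\big(\delta-\ell^Ce^{-(\ell-a)\rho/100}\big)\av\sigma\ge0 .
\]

For the converse we may assume $\rho$ is small. Fix $\eps>0$ such that
$\mathfrak m(w,1)+\eps(1+|w|^2)^3$ is not a sum of squares. The form
$F_0=\mathfrak m(x_1,x_2,x_n)+\eps r^6$ is positive, so $F_0(x+iv)\ne0$ for
$x\neq0$ and $|v|\le c|x|$. Hence
$F=F_0(x_1/\delta,x_2/\delta,x_3,\dots,x_n)$ satisfies the assumptions if now
$\delta=\rho/c$. It obeys the bound on $F$ in \eqref{eq:envelope} with $k=0$
and $\mu=\ell$. Step~3 of Section~\ref{sec:lower}, with $b=1$, excludes
certificates along any sequence with $\ell\delta\to0$.
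\end{proof}

\section{Discussion}

We have seen that the room for sharpening the kernel of Doherty and Wehner
depends on how explicit the measure has to be. When all $\ell$ systems are
kept, their exponent $L=\ell$ has the optimal order among measures that are
affine in the state. Arbitrary measures allow $L=\ell^{4/3-o(1)}$, and no
larger power. Up to the logarithm, tracing out systems begins to help only
when more than about $\ell^{2/3}$ of them are discarded.

Several questions remain. Our bounds differ by a factor $\log\ell$, which
arises from the polynomial losses in Section~4 and Lemma~\ref{lem:free}. We
have not tracked the dependence on $n$, or treated the range
$\ell<L<\ell^{5/4}$. Finally, our measures are obtained by duality. It would
be interesting to find a direct construction, which by
Theorem~\ref{thm:affine} must be nonlinear when $a=\ell$.

\begin{thebibliography}{99}
\bibitem{BR} F. Bach and A. Rudi, \emph{Exponential convergence of
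sum-of-squares hierarchies for trigonometric polynomials}, SIAM J. Optim.
\textbf{33} (2023).
\bibitem{BKS} L. Baldi, K. Kozhasov and L. Slot, \emph{Positive polynomials on
the sphere: average-case degree bounds for sum-of-squares representations},
arXiv:2612.39852.
\bibitem{Ble} G. Blekherman, \emph{Convexity properties of the cone of
nonnegative polynomials}, Discrete Comput. Geom. \textbf{32} (2004).
\bibitem{BGH} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar,
V. Magron, L. Slot, L. F. Vargas and J. Vera, \emph{Optimal degree bounds for
sum-of-squares representations}, arXiv:2610.24638.
\bibitem{BL} A. T. Blomenhofer and M. Laurent, \emph{Moment-sos and spectral
hierarchies for polynomial optimization on the sphere and quantum de Finetti
theorems}, arXiv:2412.13191.
\bibitem{CDKM} R. E. Curto, P. J. di Dio, M. Korda and V. Magron,
\emph{Time-dependent moments from partial differential equations and the
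time-dependent set of atoms}, arXiv:2211.04416.
\bibitem{Dem} J.-P. Demailly, \emph{Regularization of closed positive currents
and intersection theory}, J. Algebraic Geom. \textbf{1} (1992).
\bibitem{DEL} J.-P. Demailly, L. Ein and R. Lazarsfeld, \emph{A subadditivity
property of multiplier ideals}, Michigan Math. J. \textbf{48} (2000).
\bibitem{dD} P. J. di Dio, \emph{Making non-negative polynomials into sums of
squares}, arXiv:2506.16321.
\bibitem{DW} A. C. Doherty and S. Wehner, \emph{Convergence of SDP hierarchies
for polynomial optimization on the hypersphere}, arXiv:1210.5048.
\bibitem{FF} K. Fang and H. Fawzi, \emph{The sum-of-squares hierarchy on the
sphere and applications in quantum information theory}, Math. Program.
\textbf{190} (2021).
\bibitem{Hor} L. H\"ormander, \emph{$L^2$ estimates and existence theorems for
the $\bar\partial$ operator}, Acta Math. \textbf{113} (1965).
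\bibitem{Las} J. B. Lasserre, \emph{Global optimization with polynomials and
the problem of moments}, SIAM J. Optim. \textbf{11} (2001).
\bibitem{Lee} C. T. Lee, \emph{Measure of the nonclassicality of nonclassical
states}, Phys. Rev. A \textbf{44} (1991).
\bibitem{Mot} T. S. Motzkin, \emph{The arithmetic-geometric inequality}, in
Inequalities, Academic Press, 1967.
\bibitem{OT} T. Ohsawa and K. Takegoshi, \emph{On the extension of $L^2$
holomorphic functions}, Math. Z. \textbf{195} (1987).
\bibitem{Par} P. A. Parrilo, \emph{Structured semidefinite programs and
semialgebraic geometry methods in robustness and optimization}, Ph.D. thesis,
Caltech, 2000.
\bibitem{Rez95} B. Reznick, \emph{Uniform denominators in Hilbert's
seventeenth problem}, Math. Z. \textbf{220} (1995).
\bibitem{Rez05} B. Reznick, \emph{On the absence of uniform denominators in
Hilbert's 17th problem}, Proc. Amer. Math. Soc. \textbf{133} (2005).
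\bibitem{Sko} H. Skoda, \emph{Application des techniques $L^2$ \`a la
th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids},
Ann. Sci. \'Ecole Norm. Sup. \textbf{5} (1972).
\bibitem{ZG} Y. Zhao and T. Gan, \emph{Sharp degree bounds for Putinar
certificates in terms of the positivity margin via analytic sums of squares},
arXiv:2610.26976.
\end{thebibliography}

\appendix
\section{Technical lemma}

Here we show that each of our smoothing operators contains two rounds of
Gaussian noise. All operators act on forms of degree $2a\le2\ell$, regarded as
functions on $\Sp$ with the maximum norm. A \emph{positive convolution} is
convolution with a finite nonnegative zonal measure. Its norm is the constant
$P1$. The operators $K_L$ and $G_t$ are positive convolutions, and
$1\le G_t1\le\ell^{C\ell}$ for $t\le1$. Convolutions commute, by the
Funk--Hecke formula.

\begin{lemma}\label{lem:mix}
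Let $\ell$ be large, let $L\ge\ell^{5/4}$, and let $\A$ be $K_L$ or $G_{1/L}$.
Up to an operator of norm at most $\ell^{C\ell}e^{-cL}$, it equals a
nonnegative mixture $\int G_tG_{t'}P\,d\nu$, where $t,t'\in[c/L,C/L]$ and each
$P$ is a positive convolution. Moreover, $\int P1\,d\nu\ge\ell^{-C\ell}$.
\end{lemma}
\begin{proof}
We prove two decompositions. Each holds for every large $L$, up to an error of
norm $\ell^{C\ell}e^{-cL}$.

\emph{(a) $K_L$ is a mixture of operators $G_tP$ with $t\in[c/L,C/L]$.} We
have
\[
 K_Lf(x)=Z^{-1}\E\big[f(\gamma)(x\cdot\gamma)^{2L}\big],\qquad
 Z=\E\big[|\gamma|^{2a}(x\cdot\gamma)^{2L}\big]\ge(2L-1)!!\ge(L/e)^L .
\]
Let $s=1/10$ and $\kappa=\sqrt{1-s^2}$, and write
$\gamma=\kappa\gamma'+s\gamma''$ with independent standard Gaussian vectors
$\gamma',\gamma''$. Given $\gamma$, the vector $\gamma'$ is Gaussian with mean
$\kappa\gamma$ and variance $s^2$. Put
$p(w)=(s/\kappa)^{2L}\mathrm{He}_{2L}(w/s)$, where $\mathrm{He}_k$ is the
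monic Hermite polynomial. For a standard Gaussian $\xi$ we have
$\E\,\mathrm{He}_k(b+\xi)=b^k$. Therefore
$\E[p(x\cdot\gamma')\mid\gamma]=(x\cdot\gamma)^{2L}$, and
\[
 K_Lf(x)=Z^{-1}\E\big[f(\kappa\gamma'+s\gamma'')\,p(x\cdot\gamma')\big].
\]
Now $p(w)=\kappa^{-2L}\prod_{i=1}^L(w^2-w_i^2)$ with $w_i^2\le8s^2L=0.08L$.
Hence $|p(w)|\le(1.02\max\{w^2,0.08L\})^L$.

We discard two events. On the event $(x\cdot\gamma')^2\le0.08L$ we have
$|p|/Z\le4^{-L}$. The event $|\gamma'|^2>C_1L$ has probability at most
$Ce^{-C_1L/4}$, while $\E(p/Z)^4\le C^L$. Since
$\E f(\gamma)^2\le\ell^{C\ell}\|f\|_\infty^2$, H\"older's inequality shows
that both events contribute only to the error if $C_1$ is large.

On the remaining event $p\ge0$ and $0.08L\le|\gamma'|^2\le C_1L$. Averaging
over $\gamma''$ turns $f(\kappa\gamma'+s\gamma'')$ into
$|\kappa\gamma'|^{2a}(G_tf)(\gamma'/|\gamma'|)$ with
$t=s^2/|\kappa\gamma'|^2$. For fixed $|\gamma'|$, the average over the
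direction of $\gamma'$ is a positive convolution. This proves (a).

\emph{(b) $G_{1/L}$ is a mixture of operators $G_tK_j$ with $t\in[c/L,C/L]$
and $j\in[L/2,2L]$.} Put $\tau=1/(2L)$ and $y=x+\sqrt\tau\,\gamma$. Then
\[
 G_{1/L}f(x)=\E f(y+\sqrt\tau\,\gamma')
 =\E\big[|y|^{2a}\,(G_{\tau/|y|^2}f)(y/|y|)\big].
\]
Sample $y$ by the Poisson representation of Section~\ref{sec:noise}. Except
with probability $Ce^{-cL}$, we have $L/2\le j\le2L$ and $1/2\le|y|\le2$. As
$\E|y|^{4a}\le\ell^{C\ell}$, the exceptional event contributes only to the
error, by the Cauchy--Schwarz inequality. Given $j$ and $|y|$, the average
over the direction is $K_j$. This proves (b).

For $G_{1/L}$, apply (b) and then apply (a) to each $K_j$. For $K_L$, apply
(a) first and then decompose each $G_t$ in the same way. Evaluating on the
constant function shows that every mixture involved has total norm at most
$\ell^{C\ell}$, so the errors keep the stated size. Finally, $\A1\ge1$ and
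$G_tG_{t'}1\le\ell^{C\ell}$, which gives $\int P1\,d\nu\ge\ell^{-C\ell}$.
\end{proof}

\end{document}
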